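\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{{\cal H}}
\newcommand{\Rn}{{\mathfrak R}_n}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{A Short Proof of the Optimal Prediction Rate\\ in an Additive Functional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive functional model expresses the mean of a scalar response as the integral of an unknown surface along a random curve. Wang and Ruppert showed that, when the eigenvalues of an associated kernel decay like $k^{-2r}$, the minimax rate of prediction is $n^{-2r/(2r+1)}$ and is attained by roughness regularization. This paper gives short, self-contained proofs of both bounds. The upper bound comes from one scalar leave-one-out identity and a bound on the trace of a hat matrix. No empirical covariance operator appears and no matrix is inverted. The lower bound comes from the maximum of a univariate normal density and Markov's inequality, without packing sets or information inequalities. The argument covers penalties with a null space, and it shows that the kurtosis assumption can be dropped when the reproducing kernel is bounded.\\

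\noindent{\it Keywords}: Functional regression, hat matrix, leave-one-out identity, minimax rate, reproducing kernel Hilbert space.
\end{abstract}

\section{Introduction}

Predicting a scalar response from a curve is a basic problem of functional data analysis. Let $X_1,\ldots,X_n$ be independent copies of a random curve $X:[0,1]\to[0,1]$. In the additive functional model of \cite{mclean_14} and \cite{muller_13}, the responses are
\begin{equation}\label{equ:model}
Y_i=\eta_{F_0}(X_i)+\epsilon_i,\qquad \eta_F(X)=\int_0^1F\big(t,X(t)\big)\,dt,
\end{equation}
where the errors are i.i.d., independent of the curves, and have mean zero and variance $\sigma^2\in(0,\infty)$. The surface $F_0$ is an unknown element of a reproducing kernel Hilbert space $\cH=\cH(K)$ of functions on $[0,1]^2$. A predictor $\tilde\eta$ computed from the sample has excess risk
$$
\Rn=\E^*\big\{\tilde\eta(X_{n+1})-\eta_{F_0}(X_{n+1})\big\}^2,
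$$
where $\E^*$ averages over a new independent curve $X_{n+1}$ with the sample held fixed.

For functional linear regression, the minimax rate of $\Rn$ in this framework was found in \cite{yuan_10} and \cite{cai_12}. Wang and Ruppert \cite{wang_13} extended the theory to (\ref{equ:model}). Their result concerns the kernel
\begin{equation}\label{equ:C}
C(p;q)=\E\int_0^1\!\!\int_0^1K^{1/2}\big(p;(u,X(u))\big)\,K^{1/2}\big(q;(v,X(v))\big)\,du\,dv,\qquad p,q\in[0,1]^2 .
\end{equation}
If its eigenvalues are of order $k^{-2r}$, then no predictor improves on the rate $n^{-2r/(2r+1)}$, and a regularized estimate attains this rate under a kurtosis condition. Their lower bound uses the Varshamov--Gilbert construction and a testing theorem for many hypotheses \cite{tsybakov_09}. Their upper bound splits the stochastic error into five terms, which are controlled by three operator estimates adapted from \cite{cai_12}. Operator methods for the linear model were developed further in \cite{tong_18}, \cite{liu_24}, and \cite{gupta_24}.

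A second line of work bounds prediction error through exchangeability and leverage (see, e.g., \cite{forster_02}, \cite{zhang_03}, \cite{vaskevicius_20}, \cite{mourtada_23}). The closest paper to this one, and the simplest earlier analysis we know of, is that of Mourtada and Rosasco \cite{mourtada_22}. They treat ridge regression with bounded features by the Sherman--Morrison formula and operator convexity. Their theorem gives the upper bound for (\ref{equ:model}) when $K$ is bounded and the penalty is the full squared norm.

We also use exchangeability, but apply it to a single real random variable: the prediction error at $X_{n+1}$ multiplied by one minus the leverage of $X_{n+1}$. By the leaving-out-one lemma of Craven and Wahba \cite{craven_79}, this product is an in-sample error, so its mean square obeys the usual fixed-design bound. One use of the Cauchy--Schwarz inequality then removes the multiplier. For the lower bound, we take a normal prior, as in \cite{pinsker_80}, and examine one coordinate at a time, as in \cite{assouad_83}. Counting the coordinates that are estimated accurately gives a bound in probability directly. These ingredients are classical, and the contribution is the way they are combined. No result from the papers just cited is assumed.

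Section 2 states the lower bound, and Section 3 describes the regularized estimate and states the upper bound. Section 4 compares the argument with earlier ones. All proofs are in Section 5.

\section{Minimax Lower Bound}

We first fix notation and then state the lower bound.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\cH$, and $|\cdot|$ for the Euclidean norm. The setting is that of \cite{wang_13}. The operator $K^{1/2}$ maps the orthogonal complement of its null space in $L_2([0,1]^2)$ isometrically onto $\cH$, and
$$
\eta_F(X)=\langle F,Z\rangle,\qquad Z=\int_0^1K\big(\cdot\,;(s,X(s))\big)\,ds\in\cH .
$$
Both properties hold for every continuous $K$, but we do not require $K$ to be bounded.

Let $\rho_1\ge\rho_2\ge\cdots$ be the positive eigenvalues of $C$, with orthonormal eigenfunctions $\phi_k$, and put $e_k=K^{1/2}\phi_k$. Definition (\ref{equ:C}) says that $\langle CG,G'\rangle_{L_2}=\E\{\eta_{K^{1/2}G}(X)\,\eta_{K^{1/2}G'}(X)\}$. Hence
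\begin{equation}\label{equ:basis}
\langle e_j,e_k\rangle=\delta_{jk},\qquad \E\big\{\eta_{e_j}(X)\,\eta_{e_k}(X)\big\}=\rho_k\delta_{jk},
\end{equation}
and $\E\langle F,Z\rangle^2=0$ whenever $F$ is orthogonal to all the $e_k$. Since $\cH$ is separable, $Z$ lies almost surely in the closed span of the $e_k$, and then
\begin{equation}\label{equ:expand}
\eta_F(X)=\sum_{k\ge1}\langle F,e_k\rangle\,\eta_{e_k}(X)\quad\mbox{for all }F\in\cH .
\end{equation}
The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

\begin{theorem}\label{thm:low}
Let $\rho_k\asymp k^{-2r}$ with $0<r<\infty$, and let the errors be normal. For every $B>0$,
$$
\lim_{a\to0}\ \liminf_{n\to\infty}\ \inf_{\tilde\eta}\ \sup_{\|F_0\|\le B}\PP\Big(\Rn\ge a\,n^{-\frac{2r}{2r+1}}\Big)=1,
$$
where $\tilde\eta$ ranges over all predictors computed from the sample.
\end{theorem}

The proof in \cite{wang_13} also works with normal errors. The two bounds are displayed there with a supremum over the whole of $\cH$, which calls for a comment. We show in Section 5.1 that, for every sample size, predictor, and error distribution,
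\begin{equation}\label{equ:whole}
\sup_{F_0\in\cH}\PP(\Rn\ge\gamma)=1\quad\mbox{for all }\gamma>0 .
\end{equation}
Thus the lower bound over all of $\cH$ holds without normality. The upper bound, on the other hand, must be read over bounded sets, and the constants in its original proof do depend on $\|F_0\|$.

\section{A Roughness Regularized Estimate}

We next describe the estimate, together with the one matrix needed to analyze it, and state that it attains the rate in Theorem \ref{thm:low}.

\subsection{The estimate and a hat matrix}

Let $\cH=\cH_0\oplus\cH_1$ be an orthogonal decomposition with $N=\dim\cH_0<\infty$, let $P_1$ be the projection onto $\cH_1$, and let $J(F)=\|P_1F\|^2$. This is the seminorm penalty of \cite[Section 3.1]{wang_13}, and $N=0$ gives the full squared norm. For $\lambda>0$, let $\widehat F$ minimize
\begin{equation}\label{equ:obj}
\sum_{i=1}^n\big\{Y_i-\eta_F(X_i)\big\}^2+n\lambda J(F)
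\end{equation}
over $\cH$. A minimizer exists: projecting $P_1F$ onto the span of $P_1Z_1,\ldots,P_1Z_n$ preserves the fitted values and does not increase $J$, which leaves a finite-dimensional least squares problem. If there are several minimizers, any measurable choice is allowed. In this section $\Rn$ is the excess risk of $\eta_{\widehat F}$.

Now adjoin the new curve to the design. Put $LF=\big(\eta_F(X_1),\ldots,\eta_F(X_{n+1})\big)^T$ and
$$
Q(y)=\inf_{F\in\cH}\big\{|y-LF|^2+n\lambda J(F)\big\},\qquad y\in\mathbb R^{n+1}.
$$
This is the squared distance from $(y,0)$ to the linear subspace $\{(LF,\sqrt{n\lambda}\,P_1F):F\in\cH\}$ of $\mathbb R^{n+1}\times\cH$. It is therefore a quadratic form with $0\le Q(y)\le|y|^2$, and we may write
\begin{equation}\label{equ:H}
Q(y)=y^T(I-H)y,\qquad H=H^T,\qquad 0\preceq H\preceq I .
\end{equation}
The matrix $H$ is the hat matrix of the enlarged design. It depends only on $X_1,\ldots,X_{n+1}$, and permuting these curves permutes its rows and columns. Its last diagonal entry $h=H_{n+1,n+1}\in[0,1]$ is the leverage of the new curve.

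\subsection{Rate of convergence}

The bound involves the effective number of parameters
$$
D=N+\sum_{k\ge1}\min(1,\rho_k/\lambda).
$$

\begin{theorem}\label{thm:upper}
Suppose there is a constant $c$ such that
\begin{equation}\label{equ:kurt}
\E\,\eta_F(X)^4\le c\,\big\{\E\,\eta_F(X)^2\big\}^2\quad\mbox{for all }F\in\cH .
\end{equation}
Then, for all $F_0\in\cH$, $n\ge1$, $\lambda>0$, and $\gamma>0$,
\begin{equation}\label{equ:finite}
\PP(\Rn\ge\gamma)\le\frac2\gamma\Big\{\lambda J(F_0)+\frac{\sigma^2D}{n}\Big\}+\frac{16cD}{n}.
\end{equation}
If also $\rho_k\asymp k^{-2r}$ with $0<r<\infty$ and $\lambda\asymp n^{-2r/(2r+1)}$, then for every $B>0$,
\begin{equation}\label{equ:rate}
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{J(F_0)\le B^2}\PP\Big(\Rn\ge A\,n^{-\frac{2r}{2r+1}}\Big)=0 .
\end{equation}
\end{theorem}

The set $\{J(F_0)\le B^2\}$ contains the ball $\{\|F_0\|\le B\}$. Theorems \ref{thm:low} and \ref{thm:upper} therefore give the main result of \cite{wang_13}, namely its Theorems 2.1 and 3.2. That paper imposes (\ref{equ:kurt}) on all $F\in L_2([0,1]^2)$, and its proof is written for $N=0$.

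The following supplement is not needed for that result. Its case $N=0$ is already a consequence of \cite[Theorem 1]{mourtada_22}.

\begin{theorem}\label{thm:bounded}
Let $K$ be bounded, $\rho_k\asymp k^{-2r}$, and $\lambda\asymp n^{-2r/(2r+1)}$. Then (\ref{equ:rate}) holds without condition (\ref{equ:kurt}).
\end{theorem}

\section{Discussion}

The work in the original upper bound lies in comparing $C$ with its empirical version in several weighted operator norms. Mourtada and Rosasco \cite{mourtada_22} avoid that comparison, but they still express the bias and the variance through the random resolvent of the empirical covariance. Each of the two terms then needs its own rank-one update and its own matrix Jensen inequality. In the present proof, the scalar identity (\ref{equ:loo}) below handles bias and variance together, and the only matrix inequality required is that $0\preceq M\preceq I$ implies $M^2\preceq M$.

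Because nothing is inverted, a null space of the penalty or a singular design needs no separate treatment in Theorem \ref{thm:upper}. The risk bounds use only that $J$ is a quadratic form with $J(F)\ge\|P_1F\|^2$, so they also apply, after rescaling, to equivalent penalties such as the thin-plate penalty. Moreover, (\ref{equ:finite}) is informative as soon as $D=o(n)$. The bound obtained by operator methods under the kurtosis condition in \cite{liu_24} requires the analogue of $D^2=o(n)$.

For the lower bound, packing sets can also be avoided with the continuum Fano inequality of \cite{duchi_13}, which requires a volume ratio and a bound on mutual information. The proof below needs neither, since its only density calculation is one-dimensional.

Theorem \ref{thm:bounded} is included because (\ref{equ:kurt}) is restrictive in the additive model. Suppose that $X$ has continuous paths and that $X(t_0)$ has no atoms, and take $x_0$ in the support of $X(t_0)$. Let $F\ge0$ be smooth and positive exactly on a small open disc centered at $(t_0,x_0)$. The probability $p$ that $\eta_F(X)\ne0$ is positive, and it tends to $\PP\{X(t_0)=x_0\}=0$ as the disc shrinks. The Cauchy--Schwarz inequality forces $c\ge1/p$. Hence (\ref{equ:kurt}) fails for such curves whenever $\cH$ contains all smooth functions.

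\section{Proofs}

\subsection{Proof of Theorem \ref{thm:low}}

Let $m=\lfloor bn^{1/(2r+1)}\rfloor$, with $b>0$ so small that $2m\sigma^2/n\le B^2\rho_m$ for all large $n$. Draw $\theta_1,\ldots,\theta_m$ i.i.d.\ from $N(0,\sigma^2/n)$, independently of the curves and errors, and set
$$
F_0=\sum_{k=1}^m\theta_k\rho_k^{-1/2}e_k .
$$
Since $\|F_0\|^2\le|\theta|^2/\rho_m$, Chebyshev's inequality gives $\PP(\|F_0\|>B)\le\PP(\chi_m^2>2m)\le2/m$.

By (\ref{equ:basis}), the functionals $u_k=\rho_k^{-1/2}\eta_{e_k}$ are orthonormal under the law of $X$, and $\eta_{F_0}=\sum_k\theta_ku_k$. Given a predictor, put $\tilde\theta_k=\E^*\{\tilde\eta(X_{n+1})u_k(X_{n+1})\}$. (If $\tilde\eta$ is not square integrable, then $\Rn=\infty$ and we put $\tilde\theta_k=0$.) Bessel's inequality gives
\begin{equation}\label{equ:bessel}
\Rn\ge\sum_{k=1}^m(\tilde\theta_k-\theta_k)^2 .
\end{equation}

Conditionally on the sample and on the $\theta_j$ with $j\ne k$, the number $\tilde\theta_k$ is fixed, while $\theta_k$ is normal with variance $\sigma^2/w_k$, where $w_k=n+\sum_{i\le n}u_k(X_i)^2$. Its conditional density is thus at most $\{w_k/(2\pi\sigma^2)\}^{1/2}$. As $\E w_k=2n$, we obtain for every $\delta>0$
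$$
\PP\Big(|\tilde\theta_k-\theta_k|<\frac{\delta\sigma}{\sqrt n}\Big)\le2\delta\,\E\sqrt{\frac{w_k}{2\pi n}}\le2\delta .
$$
If $\Rn<\delta^2\sigma^2m/(2n)$, then by (\ref{equ:bessel}) at least half of these $m$ events occur. By Markov's inequality, this has probability at most $4\delta$. Discarding the draws with $\|F_0\|>B$, we conclude that
$$
\sup_{\|F_0\|\le B}\PP\Big(\Rn\ge\frac{\delta^2\sigma^2m}{2n}\Big)\ge1-4\delta-\frac2m
$$
for every predictor. Since $m/n\asymp n^{-2r/(2r+1)}$, the theorem follows on letting $n\to\infty$ and then $\delta\to0$. \qed\\

\noindent{\it Proof of (\ref{equ:whole})}. Use the same construction with $m=n+1$ and $\theta\sim N(0,\tau^2I)$. Given the curves, choose a unit vector $v$ orthogonal to the $n$ vectors $(u_k(X_i))_{k\le m}$, $i\le n$. Then $v^T\theta$ is $N(0,\tau^2)$ and independent of the sample. By (\ref{equ:bessel}), $\PP(\Rn<\gamma)\le\PP(|v^T\tilde\theta-v^T\theta|<\sqrt\gamma)\le\sqrt\gamma/\tau$. Let $\tau\to\infty$. \qed

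\subsection{Proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:bounded}}

\noindent{\it Proof of Theorem \ref{thm:upper}}. Let $\Delta=\eta_{\widehat F-F_0}(X_{n+1})$, so that $\Rn=\E^*\Delta^2<\infty$, and put $U=\E^*\{(1-h)^2\Delta^2\}$.

\medskip\noindent{\it Step 1: leaving one out.} Let
$$
y=\big(Y_1,\ldots,Y_n,\eta_{\widehat F}(X_{n+1})\big)^T=LF_0+(\epsilon_1,\ldots,\epsilon_n,\Delta)^T .
$$
For every real $z$, the value $Q(Y_1,\ldots,Y_n,z)$ is at least the minimum of (\ref{equ:obj}), and the choice $F=\widehat F$ shows that equality holds at $y$. So the last partial derivative of $Q$ vanishes at $y$. By (\ref{equ:H}) this says that $[(I-H)y]_{n+1}=0$, that is,
\begin{equation}\label{equ:loo}
(1-h)\Delta=\sum_{i=1}^nH_{n+1,i}\,\epsilon_i-\beta_{n+1},\qquad\mbox{where }\beta=(I-H)LF_0 .
\end{equation}
From $H^2\preceq H$ and $(I-H)^2\preceq I-H$ we get
$$
\sum_{i=1}^nH_{n+1,i}^2\le h,\qquad|\beta|^2\le Q(LF_0)\le n\lambda J(F_0).
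$$
The errors are centered and independent of $(H,\beta)$, and the $n+1$ coordinates of $\beta$ have the same distribution. Squaring (\ref{equ:loo}) and taking expectations therefore gives
\begin{equation}\label{equ:U}
\E U\le\sigma^2\,\E h+\lambda J(F_0).
\end{equation}

\medskip\noindent{\it Step 2: the mean leverage.} By (\ref{equ:H}), for every $v\in\mathbb R^{n+1}$,
\begin{equation}\label{equ:dual}
v^THv=|v|^2-Q(v)=\sup_{F\in\cH}\big\{2v^TLF-|LF|^2-n\lambda J(F)\big\}.
\end{equation}
Let $m$ be the number of eigenvalues $\rho_k$ exceeding $\lambda$, and let $V$ be the span of $L\cH_0$ and $Le_1,\ldots,Le_m$. If $v\perp V$, then (\ref{equ:expand}) gives $v^TLF=\sum_{k>m}a_k\,v^TLe_k$, where $a_k=\langle P_1F,e_k\rangle$ and $\sum_ka_k^2\le J(F)$. Maximizing $2a_kv^TLe_k-n\lambda a_k^2$ over each $a_k$, we find
$$
v^THv\le\frac1{n\lambda}\sum_{k>m}(v^TLe_k)^2\qquad(v\perp V).
$$
Sum this over an orthonormal basis of $V^\perp$, and use $H\preceq I$ on $V$, to get
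$$
\tr H\le N+m+\frac1{n\lambda}\sum_{k>m}|Le_k|^2 .
$$
The diagonal entries of $H$ have the same distribution, and $\E|Le_k|^2=(n+1)\rho_k$. Hence
\begin{equation}\label{equ:h}
\E h=\frac{\E\,\tr H}{n+1}\le\frac Dn .
\end{equation}

\medskip\noindent{\it Step 3: removing the factor $1-h$.} Since $1\le(1-h)^2+2h$ and $h^2\le h$, the Cauchy--Schwarz inequality and (\ref{equ:kurt}) give
$$
\Rn\le U+2\,\E^*(h\Delta^2)\le U+2\sqrt{c\,\E^*h}\ \Rn .
$$
Thus $\Rn\le2U$ unless $\E^*h>1/(16c)$. By Markov's inequality,
$$
\PP(\Rn\ge\gamma)\le\frac{2\,\E U}{\gamma}+16c\,\E h ,
$$
and (\ref{equ:finite}) follows from (\ref{equ:U}) and (\ref{equ:h}).

\medskip
If $r>1/2$, splitting the sum in $D$ at $k=\lambda^{-1/(2r)}$ gives $D=O(\lambda^{-1/(2r)})$. Both $\lambda$ and $D/n$ are then $O(n^{-2r/(2r+1)})$, so (\ref{equ:finite}) implies (\ref{equ:rate}).

Finally, the case $r\le1/2$ cannot occur. For any $l$, the sum $S=\sum_{k\le l}\eta_{e_k}(X)^2$ satisfies $S\le\|Z\|^2$, and $\E S^2\le c(\E S)^2$ by (\ref{equ:kurt}) and the Cauchy--Schwarz inequality. Choose $s$ with $\PP(\|Z\|^2>s)\le1/(4c)$. Then $\E S\le s+\{\E S^2/(4c)\}^{1/2}\le s+\E S/2$. Hence $\sum_k\rho_k\le2s<\infty$. \qed\\

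\noindent{\it Proof of Theorem \ref{thm:bounded}}. Let $K\le\kappa^2$. Then $\|Z\|\le\kappa$, so $\sum_k\rho_k\le\kappa^2$ and $r>1/2$. Steps 1 and 2 did not use (\ref{equ:kurt}), so only Step 3 has to be replaced.

Write $|F|_n^2=n^{-1}\sum_{i\le n}\eta_F(X_i)^2$. The variables $\eta_F(X)$, $F\in\cH_0$, form a finite-dimensional space of bounded random variables. Fix an orthonormal basis of this space, and let $\Omega_n$ be the event that its empirical Gram matrix on $X_1,\ldots,X_n$ is at least $I/2$. This event does not involve $F_0$, and $\PP(\Omega_n)\to1$ by the law of large numbers. There is a constant $M$ such that, almost surely on $\Omega_n$, we have $|\eta_F(X_{n+1})|\le M|F|_n$ for all $F\in\cH_0$. For general $F\in\cH$, apply this to $F-P_1F$ and use $|\eta_{P_1F}|\le\kappa J(F)^{1/2}$ to get
$$
|\eta_F(X_{n+1})|\le M|F|_n+(M+1)\kappa J(F)^{1/2}.
$$
Now take $v=(0,\ldots,0,1)^T$ in (\ref{equ:dual}). Since $|LF|^2\ge n|F|_n^2$,
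$$
h\le\frac{M^2}n+\frac{(M+1)^2\kappa^2}{n\lambda}\le\frac12\quad\mbox{on }\Omega_n
$$
for all large $n$. Hence $\Rn\le4U$ on $\Omega_n$, and $\PP(\Rn\ge\gamma)\le4\,\E U/\gamma+\PP(\Omega_n^c)$. Together with (\ref{equ:U}) and (\ref{equ:h}), this gives (\ref{equ:rate}). \qed

\end{document}
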